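# How Parallel Can Memory-Optimal Schedules for SDF Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the initial tokens of a Synchronous Data Flow (SDF) program can be chosen freely, one sequential schedule gives every FIFO buffer its smallest possible size. We determine how far this result can be extended to parallel execution. In our model each actor has its own processor, a firing takes one round, and output space is reserved when a firing starts. The slowdown of a schedule is its number of rounds per firing of the busiest actor.

On pipelines with $n$ actors, the initial tokens of the canonical schedule of Jones, Mestre and Scholz force slowdown $\Theta(\sqrt n)$ with minimum buffers, in the worst case over data rates. With the best initial tokens, the worst case is $\Theta(\sqrt{\ln n/\ln\ln n})$. It is $(2+o(1))\ln n/\ln\ln n$ on trees, and $(1+o(1))\ln n/\ln\ln n$ on graphs of any fixed maximum degree $\Delta\ge3$. These lower bounds use data rates polynomial in $n$. If the total memory may exceed the optimum by a factor $1+\varepsilon$, with $0<\varepsilon\le1$, the worst case for fixed $\Delta\ge3$ is $\Theta(\min\{1/\varepsilon,\ \ln n/\ln\ln n\})$.

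**Keywords:** Synchronous Data Flow (SDF) · Parallel scheduling · FIFO buffer · Lower bounds

## 1 Introduction

A stream program consists of *actors* that pass tokens to one another through FIFO *channels*. In the SDF model [9], the producer of a channel writes a fixed number $p$ of tokens per firing, and the consumer reads a fixed number $c$. The model is attractive for two reasons: buffers can be sized at compile time, and different actors can run on different processors.

A channel needs room for at least $p+c-\gcd(p,c)$ tokens [4]. Jones, Mestre and Scholz [7] show that, when the scheduler chooses the initial tokens, their algorithm CANONICAL meets this bound on all channels at once. Its buffer sizes therefore cannot be improved. Its schedule, however, fires one actor at a time, although parallel hardware is part of the motivation for saving memory.

The same freedom in the initial tokens gives a program many other memory-optimal schedules, and one may hope that some of them run well in parallel. This fails on complete graphs, because the two ends of a minimum buffer cannot fire together. For pipelines, trees and graphs of small degree there is no such obvious obstacle. Indeed, if all rates are 1, every bipartite graph runs at half of full speed with minimum buffers.

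**Contributions:** We show that with general data rates no constant fraction of full speed can be guaranteed, even on a pipeline, and we find the order of the loss. We assume unit-time firings and one processor per actor; Sect. 3 defines the model. Write $\lambda(n)=\ln n/\ln\ln n$. Each entry below is the smallest achievable slowdown, in the worst case over graphs with at most $n$ actors and over their data rates.

| Graphs | Memory | Initial tokens | Slowdown |
|---|---|---|---|
| Pipelines; trees | optimal | those of CANONICAL | $\Theta(\sqrt n)$ |
| Pipelines; bounded-degree trees | optimal | free | $\Theta(\sqrt{\lambda(n)})$ |
| Trees | optimal | free | $(2+o(1))\lambda(n)$ |
| Fixed maximum degree $\Delta\ge3$ | optimal | free | $(1+o(1))\lambda(n)$ |
| Fixed maximum degree $\Delta\ge3$ | $(1+\varepsilon)\cdot$optimal, $0<\varepsilon\le1$ | free | $\Theta(\min\{1/\varepsilon,\lambda(n)\})$ |

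The upper bounds for free initial tokens come from starting CANONICAL with random priorities. On pipelines this improves its worst case exponentially. The lower bounds are unconditional and hold for every initial fill-state and every period length.

## 2 Motivating Example

List the reduced fractions in $[0,\frac12]$ with denominator at most 5:
$$\tfrac01,\ \tfrac15,\ \tfrac14,\ \tfrac13,\ \tfrac25,\ \tfrac12 .$$
Take the denominators $(1,5,4,3,5,2)$ as the repetition vector $r$ of a pipeline $v_1\to\dots\to v_6$.

| Channel | $(v_1,v_2)$ | $(v_2,v_3)$ | $(v_3,v_4)$ | $(v_4,v_5)$ | $(v_5,v_6)$ |
|---|---|---|---|---|---|
| Rates $p,c$ | 5, 1 | 4, 5 | 3, 4 | 5, 3 | 2, 5 |
| Minimum buffer | 5 | 8 | 6 | 7 | 6 |
| Initial tokens of CANONICAL | 0 | 4 | 3 | 2 | 4 |

CANONICAL gives the firings of $v$ the priorities $0,1/r(v),2/r(v),\dots$ and executes all firings in order of priority. Here it breaks ties from left to right.

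In a buffer of size $p+c-1$, the consumer can fire only if at least $c$ tokens are present, and the producer only if at most $c-1$ are. So the initial tokens fix the order in which two neighbours fire. Every execution with these buffers and initial tokens must perform the following firings one after another.

| Actor | $v_1$ | $v_2$ | $v_3$ | $v_4$ | $v_5$ | $v_6$ | $v_5$ | $v_4$ | $v_3$ | $v_2$ | $v_1$ |
|---|---|---|---|---|---|---|---|---|---|---|---|
| Priority | 0 | 1/5 | 1/4 | 1/3 | 2/5 | 1/2 | 3/5 | 2/3 | 3/4 | 4/5 | 1 |

An iteration thus takes at least ten rounds, although no actor fires more than five times. With denominators up to 100, the pipeline has 1523 actors and needs at least 3044 rounds per iteration, while no actor fires more than 100 times.

A scheduler can break this chain by choosing other initial tokens, which shifts the actors against each other in time. Our main construction takes this option away. It joins many copies of the example and perturbs their rates, so that the actors of each copy drift slowly through all relative shifts. Whatever the initial tokens are, at most times some copy is aligned as above, and that copy holds up the whole pipeline.

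## 3 Problem Statement

A stream graph $G=(V,E,p,c)$ is connected, has no self-loops, and has at most one channel between any two actors. The terms *neighbour*, *degree* and *tree* refer to the underlying undirected graph. A *pipeline* is a directed path.

We fix a positive integer solution $r$ of the balance equations, not necessarily the smallest, and put $R=\max_v r(v)$. When a channel $e=(u,v)$ is understood, we write $p,c$ for its rates and
$$g=\gcd(p,c),\qquad W=p\,r(u)=c\,r(v),\qquad b_e=p+c-g .$$

**Definition 1.** A *parallel schedule* consists of an initial fill-state $t:E\to\mathbb Z_{\ge0}$ and a sequence of $\Lambda$ sets of actors, called *rounds*. For some integer $X\ge1$, each actor $v$ occurs in exactly $Xr(v)$ rounds. If $v$ occurs in a round, each channel $(u,v)$ must hold at least $c(u,v)$ tokens when that round starts. The *slowdown* is $\sigma=\Lambda/(XR)$.

Such a schedule restores its fill-state and can be repeated forever. Always $\sigma\ge1$, and $\sigma=1$ is attainable with large enough buffers.

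The *occupancy* of $e=(u,v)$ in a round is its fill at the start of the round, plus $p$ if $u$ fires. The *size* $z_e$ is its largest occupancy. When each round has one actor, this is the buffer size of [7]. The objectives (P1) and (P2) of that paper are $\max_e z_e$ and $\sum_e z_e$.

Every admissible sequential periodic schedule reaches a fill of at least $b_e$ on each channel $e$ ([4, Theorem 3.3], [7, Lemma 1]). Serializing the rounds of a parallel schedule increases no size, so $z_e\ge b_e$ holds here too. We call
$$\varepsilon_e=z_e/b_e-1$$
the *slack* of $e$. A schedule is *memory-optimal* if all slacks are zero. By [7], this is the same as being optimal for (P2). We ask for the smallest slowdown of such a schedule.

Both our upper and our lower bounds compare a schedule with evenly spaced firings. Let $(v,i)$ be the firing of $v$ with index $i$, the first having index 0. Given real *offsets* $\alpha_v$, its *nominal time* is
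$$\tau(v,i)=\alpha_v+i/r(v).$$
A *chain* is a sequence of firings with strictly increasing nominal times in which consecutive firings belong to the same actor or to neighbours. Two consecutive firings form a *step*, whose *duration* is the difference of their nominal times. A *window* is a half-open interval of nominal time. Its *height* is the largest number of firings in a chain inside it.

## 4 Scheduling to Minimize Slowdown

Our scheduler draws random offsets and runs each firing as early as the resulting order of neighbours permits.

**Algorithm 1.** SHIFTED$(G,X)$

```
1. for v ∈ V do
2.     draw α_v uniformly and independently from [0, 1/r(v))
3. for e = (u,v) ∈ E do
4.     t(e) ← c + g·⌊W(α_u − α_v)/g⌋
5. for each firing with nominal time in [0, X) do
6.     ℓ ← largest number of firings in a chain in [0, X) that ends with it
7.     put the firing in round ℓ
```

We first bound the buffer sizes, in a form that also covers schedules that follow the nominal order only approximately.

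**Lemma 1.** *Let $0\le\alpha_v<1/r(v)$ and $y\ge0$. Assign the firings with nominal time in $[0,X)$ to rounds, those of each actor to strictly increasing rounds. Suppose that $\tau(u,i)<\tau(v,j)+y$ whenever $v$ is a neighbour of $u$ that has fired exactly $j$ times before the round of $(u,i)$. For $e=(u,v)$ put $\theta=W(\alpha_u-\alpha_v)$ and $t(e)=c+g\lfloor(\theta+Wy)/g\rfloor$. The result is a parallel schedule with*
$$z_e\le b_e+g\left(\left\lfloor\frac{\theta+Wy}{g}\right\rfloor-\left\lfloor\frac{\theta-Wy}{g}\right\rfloor\right).$$

*Proof.* Since $\theta>-c$, we have $t(e)\ge0$. Consider a round preceded by $i$ firings of $u$ and $j$ firings of $v$. The fill is $t(e)+m$, where $m=pi-cj$ is a multiple of $g$ and
$$m+\theta=W(\tau(u,i)-\tau(v,j)).$$

If $v$ fires, then $-m<\theta+Wy$. Hence $-m\le g\lfloor(\theta+Wy)/g\rfloor$, and the fill is at least $c$.

If $u$ fires, then $-m>\theta-Wy$. Hence $-m\ge g\lfloor(\theta-Wy)/g\rfloor+g$, and the occupancy $t(e)+m+p$ obeys the stated bound. As the schedule is periodic, its largest occupancy occurs in a round in which $u$ fires. ∎

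With probability 1, no two nominal times in SHIFTED coincide. Each firing is then placed after all nominally earlier firings of its neighbours. Lemma 1 applies with $y=0$, so the schedule is memory-optimal. Its number of rounds is the height of $[0,X)$, which we bound by adding up the heights of shorter windows.

**Lemma 2.** *Let $N_\ell$ be the number of sequences of $\ell$ distinct actors in which consecutive actors are neighbours. With the offsets of* SHIFTED*, a fixed window of length $1/R$ has height at least $\ell$ with probability at most $N_\ell/\ell!$.*

*Proof.* No actor fires twice in the window, so a chain uses distinct actors. Different actors are independent, and the firing time of $v$ has density $r(v)\le R$ on the window. Thus $\ell$ given actors fire there in a given order with probability at most $R^\ell\cdot R^{-\ell}/\ell!$. ∎

On a pipeline, a rapid chain of this kind soon runs out of new actors and has to turn back. The next lemma limits how often it can do so. It holds for all offsets.

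**Lemma 3.** *Let $G$ be a tree and $T\ge1$. A chain that lies in a window of length $T/R$ and visits $K$ distinct actors has at most $11T^2+3K$ firings.*

*Proof.* Measure time in units of $1/R$. Firings of one actor are then at least 1 apart, so at most $T$ steps stay at an actor. Every other step crosses a channel. Call a crossing *quick* if its duration is at most $1/(5T)$, and *slow* otherwise. There are at most $5T^2$ slow crossings.

Fix a channel $(u,v)$. Represent a crossing between $(u,i)$ and $(v,j)$, in either direction, by the lattice point $(i,j)$. Extend $\tau$ to real indices. The quick crossings lie in the parallelogram in which $\tau(u,i)$ belongs to the window and $|\tau(v,j)-\tau(u,i)|\le1/(5T)$. Its area is at most $T\cdot2/(5T)=2/5$. A nondegenerate lattice triangle has area at least $1/2$, so these points are collinear.

Along the chain neither $i$ nor $j$ decreases, so the points are met in their order on the line. The affine function $\tau(v,j)-\tau(u,i)$ therefore changes sign at most once on the quick crossings. Its sign is the direction of the crossing.

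In a tree, successive crossings of one channel have opposite directions. Pair the first with the second, the third with the fourth, and so on. At most one pair consists of two quick crossings, and at most one crossing is unpaired. So a channel with $s$ slow crossings has at most $2s+3$ crossings.

The chain crosses $K-1$ channels. It therefore has at most $T+10T^2+3(K-1)$ steps. ∎

**Lemma 4.** *Fix $\Delta$. Let $G$ be a tree with at most $n$ actors and maximum degree at most $\Delta$, and let $T=\lceil\sqrt{\lambda(n)}\rceil$. With the offsets of* SHIFTED*, a fixed window of length $T/R$ has expected height $O(T^2)$.*

*Proof.* Again use $1/R$ as the unit of time. Let $K\ge4T^2$ be an integer. By Lemma 3, a chain of $6K$ firings in the window visits at least $K$ distinct actors. There are at most $n(\Delta+1)^{6K}$ candidates for its sequence of actors.

Fix a candidate and follow it greedily from the start of the window, always waiting for the next firing of the next actor. If any chain in the window has this sequence of actors, the greedy chain also stays in the window.

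When an actor $v$ is first visited, its offset has not yet been examined. Given the past, the wait is thus uniform on an interval of length $R/r(v)\ge1$. The first $K$ such waits have joint density at most 1, so their sum is at most $T$ with probability at most $T^K/K!$. Using $K!\ge(K/3)^K$, we obtain
$$\Pr[\text{height}\ge6K]\le n(\Delta+1)^{6K}\frac{T^K}{K!}\le n\left(\frac{(\Delta+1)^6}{T}\right)^K .$$
We have $\ln T=(\frac12-o(1))\ln\ln n$. So the right side is $n^{-1+o(1)}$ at $K=4T^2$, and for large $n$ it at least halves whenever $K$ grows by one. The expected height is at most $24T^2+o(1)$. ∎

Together these lemmas give the upper bounds for free initial tokens.

**Theorem 1.** *On a graph with at most $n$ actors,* SHIFTED *returns a memory-optimal parallel schedule with probability 1. For a suitable $X$, its expected slowdown is at most*

*(a) $O(\sqrt{\lambda(n)})$ on trees of fixed maximum degree;*

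*(b) $(1+o(1))\lambda(n)$ on graphs of fixed maximum degree;*

*(c) $(2+o(1))\lambda(n)$ on all trees.*

*Proof.* For (a), take $X=T$ and split $[0,X)$ into $R$ windows of length $T/R$. By Lemma 4 the expected number of rounds is $O(RT^2)$. Dividing by $XR$ gives $O(T)$.

For (b) and (c), take $X=1$ and use $R$ windows of length $1/R$. By Lemma 2 the expected slowdown is at most $\sum_{\ell\ge1}\min\{1,N_\ell/\ell!\}$. For maximum degree $\Delta$ we have $N_\ell\le n\Delta^\ell$, and in a tree $N_\ell\le n^2$. The resulting bounds on $N_\ell/\ell!$ fall below 1 at $\ell=(1+o(1))\lambda(n)$ and $\ell=(2+o(1))\lambda(n)$ respectively, and decrease geometrically from there. ∎

A little extra memory removes the dependence on $n$.

**Theorem 2.** *For every $\varepsilon>0$, every stream graph has a parallel schedule with $\sum_e z_e\le(1+\varepsilon)\sum_e b_e$ and slowdown at most $\lceil2/\varepsilon\rceil$.*

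*Proof.* Let $N=\lceil2/\varepsilon\rceil$, $y=1/(NR)$ and $X=1$. Draw offsets as in SHIFTED. Split $[0,1)$ into $NR$ windows of length $y$, and make the firings in each window one round. Lemma 1 applies. Since $\theta$ is uniform modulo $g$, it gives
$$\mathbb E[z_e]\le b_e+2Wy\le b_e+2p/N\le(1+\varepsilon)b_e .$$
Some choice of offsets therefore meets the bound on the sum. ∎

## 5 Worst-Case Instances

We specify an instance by its graph and its vector $r$. Unless stated otherwise, the rates are $p(u,v)=r(v)$ and $c(u,v)=r(u)$. The proofs work for any rates that satisfy the balance equations for $r$.

### 5.1 The Order Forced by Small Buffers

Fix a parallel schedule and repeat it in both directions, so that firing indices range over $\mathbb Z$. Let $\rho(v,i)$ be the round of $(v,i)$. For any offsets,
$$\rho(v,i)=\sigma R\,\tau(v,i)+O(1),\tag{1}$$
because both $\rho$ and $\sigma R\tau$ grow by $\Lambda$ when $i$ grows by $Xr(v)$. Here the constant depends on the schedule and the offsets. Consequently, if the rounds strictly increase along an infinite chain that makes on average at least $L$ steps per unit of nominal time, then $\sigma\ge L/R$.

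Call a step across $e=(u,v)$, in either direction, *long* if its duration exceeds $\varepsilon_e(1/r(u)+1/r(v))$. In a memory-optimal schedule every such step is long. Call a direction of $e$ *binding* if every long step in that direction ends in a later round than it starts.

**Lemma 5.** *For a channel $e=(u,v)$ and integers $i,j$, put $w=t(e)+pi-cj$.*

*(i) If $w<c$, then $\rho(u,i)<\rho(v,j)$.*

*(ii) If $w\ge c+\varepsilon_e(p+c)$, then $\rho(v,j)<\rho(u,i)$.*

*Moreover, for every spanning tree $F$ there are offsets under which both directions of each channel of $F$, and at least one direction of each other channel, are binding.*

*Proof.* (i) Let $(u,i')$ be the first firing of $u$ that is not in a round before that of $(v,j)$. The latter round starts with fill $t(e)+pi'-cj\ge c>w$. Hence $i'>i$.

(ii) Let $(v,j')$ be the first firing of $v$ that is not in a round before that of $(u,i)$. The occupancy in the round of $(u,i)$ is
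$$t(e)+pi-cj'+p\le z_e<(1+\varepsilon_e)(p+c).$$
Hence $t(e)+pi-cj'<w$, and so $j'>j$.

For the last claim, write
$$\frac{w-c}{W}=\tau(u,i)-\tau(v,j)+h_e,\qquad h_e=\frac{t(e)-c}{W}-\alpha_u+\alpha_v .$$
If $h_e\le0$, then (i) makes the direction from $u$ to $v$ binding. If $h_e\ge0$, then (ii) makes the opposite direction binding, since $(p+c)/W=1/r(u)+1/r(v)$. As $F$ has no cycle, we can choose the offsets so that $h_e=0$ on all its channels. ∎

A *gadget* is a connected directed graph on actors $1,\dots,k$, together with positive integers $q_1,\dots,q_k$. A *tour* of length $\ell$ is a closed walk of $\ell$ steps between neighbours, with visit times $0=s_0<s_1<\dots<s_\ell=1$, in which any two visits to actor $i$ differ in time by a multiple of $1/q_i$.

The *Farey gadget* of order $Q\ge2$ generalizes Sect. 2. Let $a_1/q_1<\dots<a_k/q_k$ be the reduced fractions in $[0,\frac12]$ with denominator at most $Q$, and take the pipeline $1\to\dots\to k$. Its tour goes from 1 to $k$ and back, visiting $i$ at times $a_i/q_i$ and $1-a_i/q_i$. By the standard estimate for sums of Euler's function [5], the tour has length
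$$2(k-1)=\sum_{q\le Q}\varphi(q)=\left(\frac{3}{\pi^2}+o(1)\right)Q^2 .\tag{2}$$

**Theorem 3.** *For all large $n$, there is a pipeline with at most $n$ actors on which every memory-optimal parallel schedule with the initial fill-state of* CANONICAL *has slowdown at least $0.77\sqrt n$, for any tie-breaking order. Conversely, on a tree with $n$ actors, the initial fill-state of any memory-optimal schedule admits a memory-optimal parallel schedule of slowdown $O(\sqrt n)$.*

*Proof.* Take the largest Farey gadget with $k\le n$, set $r(i)=q_i$, and let all offsets be zero. CANONICAL puts either $c-g$ or $c$ tokens on a channel, depending on its tie-breaking order [7, Algorithm 2].

If $\tau(u,i)<\tau(v,j)$, then $pi-cj\le-g$, so $w<c$. If $\tau(u,i)>\tau(v,j)$, then $pi-cj\ge g$, so $w\ge c$. By Lemma 5, all directions are binding. Repeating the tour and applying (1) and (2) gives
$$\sigma\ge\frac{2(k-1)}{Q}=\left(\frac{\sqrt6}{\pi}-o(1)\right)\sqrt n ,$$
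and $\sqrt6/\pi>0.77$.

For the converse, choose offsets with $\alpha_u-\alpha_v=(t(e)-c+\frac12)/W$ on every channel. Then $W(\tau(u,i)-\tau(v,j))=w-c+\frac12\ne0$. By Lemma 5, the given schedule fires neighbours in the order of their nominal times.

Repeat that schedule until $X$ is large. Reassign each of its firings to round $\ell$, where $\ell$ is the largest number of its firings that form a chain ending there. Neighbours keep their order and never share a round, so each channel passes through the same fills as before.

The nominal times span an interval of length $X+O(1)$. Lemma 3 with $T=\lceil\sqrt n\rceil$ bounds the number of rounds by $14T^2(XR/T+O(1))$. For large $X$ the slowdown is at most $15T$. ∎

### 5.2 Defeating Every Initial Fill-State

We now choose the perturbations of the rates. For integers $k\ge4$ and $D\ge8$, put
$$J=2kD^k,\qquad H=4J^2D^k,\qquad d(j,i)=P_jD^{i-1}\quad(1\le j\le J,\ 1\le i\le k),$$
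where $P_1,\dots,P_J$ are the first $J$ primes greater than $J$. The $2J$-th prime is at most $4J^2$, so $d(j,i)\le H/D$. An *epoch* is an interval $[h/H,(h+1)/H]$ with $h\in\mathbb Z$. We write $\|x\|$ for the distance from $x$ to the nearest integer.

**Lemma 6.** *Let $A\subseteq\{1,\dots,J\}$ have at least $J/2$ elements, and let $\gamma(j,i)$ be arbitrary reals. Say that $j$ serves an epoch if $\|d(j,i)x-\gamma(j,i)\|\le2/D$ for all $i$ and all $x$ in the epoch. Between any two consecutive integers, at least $(1-2/k)H$ epochs are served by an element of $A$.*

*Proof.* The condition has period 1, so we work in $[0,1)$. We may assume $|A|=J/2$. Let $\eta=D^{-k}$.

For $j\in A$, let $I_j$ consist of the $y\in[0,1)$ whose $i$-th base-$D$ digit equals the first digit of $\gamma(j,i)\bmod1$, for each $i\le k$. This is an interval of length $\eta$. On it, $\|D^{i-1}y-\gamma(j,i)\|\le1/D$ for all $i$. Within an epoch, $d(j,i)x$ varies by at most $1/D$. Hence $j$ serves every epoch that contains a point $x$ with $P_jx\bmod1\in I_j$.

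Draw $x$ uniformly from $[0,1)$, and let $Z$ count the $j\in A$ with $P_jx\bmod1\in I_j$. Each of these events has probability $\eta$, so $\mathbb E[Z]=k$.

Let $j'\ne j$. Given $P_jx\bmod1$, the value $P_{j'}x\bmod1$ is uniform on $P_j$ equally spaced points, because the two primes are distinct. So the events for $j$ and $j'$ occur together with probability at most
$$\eta(\eta+1/P_j)\le\eta^2(1+1/k).$$
It follows that $\operatorname{Var}Z\le k+k^2/k=2k$. By Chebyshev's inequality, $\Pr[Z=0]\le2/k$. Finally, $Z=0$ throughout every epoch that is not served. ∎

Given a gadget with $k$ actors, form a stream graph by joining $J$ copies of it into a connected graph with $J-1$ further channels. It has $n=Jk$ actors. Put $B=4kn$ and $M=BH$, and give actor $i$ of copy $j$ the repetition count
$$r(v_{j,i})=Mq_i+d(j,i).$$

**Lemma 7.** *Consider a parallel schedule of this graph with $\sum_e\varepsilon_e\le n$, and take a spanning tree $F$ and offsets as in Lemma 5. Suppose that at least half of the copies have a tour of length $\ell$ with the following property: each step, say from $i$ to $i'$ across $e$, is in a binding direction and takes time at least*
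$$\left(\varepsilon_e+\frac4D\right)\left(\frac1{q_i}+\frac1{q_{i'}}\right).\tag{3}$$
*Then $\sigma\ge(1-4/k)\,\ell/\max_iq_i$.*

*Proof.* Let $A$ be the set of these copies. For $j\in A$, choose $\beta(j,i)$ so that $q_is\equiv\beta(j,i)\pmod1$ whenever the tour of copy $j$ visits $i$ at time $s$. Apply Lemma 6 with
$$\gamma(j,i)=r(v_{j,i})\,\alpha_{v_{j,i}}-\beta(j,i).$$

*Running tours.* Suppose that $j$ serves an epoch. For an integer $m$, place a copy of its tour in $[m/M,(m+1)/M]$, inside that epoch. A visit to $v=v_{j,i}$ at tour time $s$ is placed at $x=(m+s)/M$, and
$$r(v)(x-\alpha_v)\equiv d(j,i)x-\gamma(j,i)\pmod1 .$$
So $v$ has a firing whose nominal time is within $2/(Dr(v))\le2/(DMq_i)$ of $x$. Replace the visit by that firing, which is unique since $D\ge8$. By (3), a step from $i$ to $i'$ now has duration at least
$$\left(\varepsilon_e+\frac2D\right)\left(\frac1{Mq_i}+\frac1{Mq_{i'}}\right).$$
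It is therefore long, and it increases the round. The tours for consecutive values of $m$ join up.

*Moving between copies.* All repetition counts are at least $M$. From any firing, there is thus a long step across any incident channel $e$ of $F$ with duration at most $(2\varepsilon_e+1)/M$. Following $F$, we can reach any actor within time $3n/M$ by steps that increase the round.

*Counting.* In each served epoch $[hB/M,(h+1)B/M]$, pick a copy that serves it and run its tours for
$$hB+3n+1\le m\le(h+1)B-2 .$$
Each firing is within $1/M$ of its visit. So these tours end inside the epoch, and they start at least $3n/M$ after its beginning. This leaves time to arrive from the previous copy. If we arrive early, we wait at the first actor of the tour.

Each served epoch contributes $B-3n-2\ge(1-1/k)B$ tours. The resulting chain makes at least $(1-2/k)(1-1/k)M\ell$ steps per unit of time, and every step increases the round. Also $R\le M\max_iq_i+H\le(1+1/k)M\max_iq_i$. The claim follows from (1). ∎

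We can now match each bound of Theorem 1.

**Theorem 4.** *For all large $n$, there are acyclic stream graphs with at most $n$ actors, and with data rates bounded by a polynomial in $n$, on which every memory-optimal parallel schedule has slowdown at least*

*(a) $\Omega(\sqrt{\lambda(n)})$, where the graph is a pipeline;*

*(b) $(1-o(1))\lambda(n)$, where the graph is bipartite with maximum degree 3;*

*(c) $(2-o(1))\lambda(n)$, where the graph is a tree.*

*Proof.* (a) Use the Farey gadget of order $Q$ with $D=8Q$, and join the copies end to end. A step of the tour between denominators $q$ and $q'$ takes time at least
$$\frac1{qq'}\ge\frac1{2Q}\left(\frac1q+\frac1{q'}\right),$$
which is (3) for zero slack. All directions are binding. Lemma 7 and (2) give $\sigma=\Omega(Q)$. The graph has $n=2k^2(8Q)^k$ actors, so $\ln n=\Theta(Q^2\ln Q)$ and $Q=\Theta(\sqrt{\lambda(n)})$.

(b) Let $k$ be even. The gadget consists of two directed paths of equal length from a split actor to a join actor, so its underlying graph is a $k$-cycle. Set all $q_i=1$ and $D=8k$. Connect the join of each copy to the split of the next.

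A spanning tree omits exactly one channel of each copy. Let the tour go once around the cycle, in a direction that is binding on that channel, with steps of time $1/k$. Then (3) holds, and Lemma 7 gives $\sigma\ge k-4$. Since $n=2k^2(8k)^k$, we have $k=(1+o(1))\lambda(n)$.

(c) Put $Q=k\lceil\ln k\rceil$, $D=32Q$, and $q_i=Q+i$ for $0\le i\le k$. A hub with repetition count $HQ$ feeds $J$ pipelines $v_{j,1}\to\dots\to v_{j,k}$, called *legs*, with
$$r(v_{j,i})=Hq_i+d(j,i).$$
We regard the hub as actor 0 of every leg. Take offsets as in Lemma 5, so that all directions are binding, and translate them so that the hub has offset 0. The firings of the hub cut each epoch into $Q$ equal *slots*.

Fix a slot number $a\in\{0,\dots,Q-1\}$ and let $\mu=(a+\frac12)/Q$. An *excursion* visits the actors $i=0,\dots,k$ of a leg at times $\mu-1/(2q_i)$, and then the actors $i=k,\dots,0$ at times $\mu+1/(2q_i)$. In epoch $h$, we place time $s$ at $(h+s)/H$. The excursion then starts and ends at the two firings of the hub that bound slot $a$.

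Both visits to $i$ satisfy $q_is\equiv q_i\mu-\frac12\pmod1$. Apply Lemma 6 to all legs, with
$$\gamma(j,i)=r(v_{j,i})\,\alpha_{v_{j,i}}-q_i\mu+\tfrac12 .$$
As in Lemma 7, in an epoch served by $j$, each visit to $i\ge1$ lies within $2/(DHq_i)$ of a firing of $v_{j,i}$. A step between neighbours takes time
$$\frac1{2q_iq_{i+1}}\ge\frac4D\left(\frac1{q_i}+\frac1{q_{i+1}}\right),$$
and the step at the end of the leg takes time $1/q_k$. Replacing visits by firings thus keeps all durations positive. So at least $2k$ rounds pass between the two firings of the hub.

For each $a$, this happens in at least $(1-2/k)H$ epochs per unit of time. Distinct slots do not overlap, and $R\le H(Q+k+1)$. By (1),
$$\sigma\ge\left(1-\frac2k\right)\frac{2kQ}{Q+k+1}=(2-o(1))k .$$
Here $n=1+2k^2(32Q)^k$, so again $k=(1+o(1))\lambda(n)$.

For an arbitrary $n$, take in each family the largest instance with at most $n$ actors. The logarithms of consecutive instance sizes have ratio tending to 1, so the bounds are unchanged. Finally, $J$, $D^k$ and all $q_i$ are at most $n$. Hence $H\le4n^3$ and $M\le16n^5$, and the rates are polynomial in $n$. ∎

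The construction in (b) also withstands extra memory, however the scheduler distributes it among the channels.

**Theorem 5.** *For $0<\varepsilon\le1$ and all large $n$, there is an acyclic stream graph with at most $n$ actors and maximum degree at most 3 on which every parallel schedule with $\sum_ez_e\le(1+\varepsilon)\sum_eb_e$ has slowdown $\Omega(\min\{1/\varepsilon,\lambda(n)\})$.*

*Proof.* Use the graph of Theorem 4(b), now with $D=16k$. Let $k\ge8$ be the largest even integer with $k\le1/(16\varepsilon)$ and $Jk\le n$. If there is none, the bound follows from $\sigma\ge1$. Otherwise $k=\Omega(\min\{1/\varepsilon,\lambda(n)\})$.

Let $b$ be the least common multiple of the $b_e$, and multiply both rates of each channel $e$ by $b/b_e$. This preserves $r$ and makes every minimum size equal to $b$. The memory bound becomes
$$\sum_e\varepsilon_e\le\varepsilon|E|\le2\varepsilon Jk\le Jk .$$
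So at least half of the copies have total slack at most $4\varepsilon k\le\frac14$.

In such a copy, (3) asks for time $2\varepsilon_e+1/(2k)$ on channel $e$. These times sum to at most 1 around the cycle, so there is a tour that satisfies (3) and runs in a binding direction. Lemma 7 gives $\sigma\ge k-4\ge k/2$. ∎

Theorems 1(b) and 2 give the matching upper bound.

**Remark 1 (uniform buffers).** After the rescaling in the last proof, every schedule that is optimal for (P1) has zero slack on all channels. The lower bounds of Theorem 4 therefore hold for (P1) as well, with rates of polynomial bit length.

**Remark 2 (no space reservation).** One could define $z_e$ as the largest fill *between* rounds, which lets a producer use space freed in the same round. We still have $z_e\ge b_e$: on a single channel, serialize each round with the consumer first. Lemma 5(i) is unchanged. The proof of (ii), applied to the fill after the round of $(u,i)$, gives $\rho(v,j)\le\rho(u,i)$. So the round never decreases along our chains, and it increases at each step from a producer to a consumer. Such steps make up half of the crossings in each tour and excursion. Hence all our lower bounds hold in this model too, weakened by at most a factor of two.

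## 6 Related Work

Our starting point is the theorem of Jones, Mestre and Scholz [7], and SHIFTED is their priority rule with random initial priorities. The bound for a single channel appears in [4]. Marchetti and Munier-Kordon [10] gave an earlier construction of live markings with minimum capacities, in the language of weighted event graphs. Barbosa, Benevides and França [1] study a closely related mechanism, in which neighbouring processes take turns at prescribed rates.

When all rates are 1, execution with minimum buffers is the edge-reversal scheduling of Barbosa and Gafni [2]. Its best slowdown is the circular chromatic number [13], which is at most $\Delta+1$ and equals 2 on all the graphs of Sect. 5. The growth in Theorem 4 is thus caused by the data rates.

Stuijk, Geilen and Basten [11] compute the trade-off between storage and throughput for a given graph with given initial tokens. We follow their convention of reserving output space. Deriving buffer sizes from evenly spaced firings, as in Lemma 1 and Theorem 2, is an established method [3, 12]. We know of no earlier tight bounds, in terms of the number of actors, on the throughput of multirate graphs with minimum buffers and free initial tokens.

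Two further tools are borrowed. Lemma 2 is the counting of monotone paths under random priorities that is familiar from parallel graph colouring [8]. Lemma 6 uses the second-moment method for nearly independent sets from metric number theory [6].

## 7 Conclusion

With unit-time firings and one processor per actor, free initial tokens do not suffice to combine minimum buffers with a constant fraction of full speed. On pipelines, the worst-case slowdown of CANONICAL can be reduced from $\Theta(\sqrt n)$ to $\Theta(\sqrt{\ln n/\ln\ln n})$, and no further. For trees and for graphs of bounded degree we also found the leading constant. Extra memory by a factor $1+\varepsilon$ always permits slowdown $\lceil2/\varepsilon\rceil$, and this dependence on $\varepsilon$ is optimal up to a constant.

Our lower bounds use rates that grow with $n$, and they concern worst-case instances. For pipelines, the leading constant and the exact dependence on $\varepsilon$ remain open.
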